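# When Voters Campaign as They Vote: A Dichotomy for Election Control in Linear Threshold Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Threshold Ranking model of Corò, Cruciani, D'Angelo, and Ponziani, strongly influenced voters move a target candidate further up their lists, yet all active voters spread the campaign with the same force. We ask what happens when voters campaign as they vote: an active voter exerts one unit of influence for each point she currently gives to the target, and the influence a voter receives is capped at 1.

We prove a dichotomy for fixed positive shift rates and fixed integer scoring rules that give zero points to the last position. If the rule is a multiple of $t$-approval, the expected gain in score is submodular and can be maximized within $1-1/e-\varepsilon$. For every other rule, including Borda count with three candidates, approximating the gain in score or in margin within $n^{1-\varepsilon}$ is NP-hard, where $n$ is the number of voters. This remains true if the algorithm may use $2^{\log^{1-\delta}n}$ times the budget.

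The cause is the *echo*: a voter's own influence can return to her along a cycle. On acyclic networks the gain is submodular for every rule. The echo also invalidates the live-edge equivalence used to analyze the original model. We recover submodularity there by extending the Mossel–Roch theorem to two nested cascades.

## 1 Introduction

People who have been won over by a candidate tend to argue for him more forcefully than people who have only slightly revised their opinion. A campaign on a social network therefore affects both how voters rank the candidates and how strongly they influence their friends.

Election control through social influence was introduced by Wilder and Vorobeychik [WV18], for plurality voting and independent cascades. Corò et al. [CCDP19] proposed *Linear Threshold Ranking* (LTR), where the number of positions gained by the target depends on the ratio between the influence a voter receives and her threshold. Their approximation guarantees are the same for all scoring rules. Later work found hardness in other variants, with messages about several candidates [CFGL21] or with uncertain preferences [ACCD19]. In the latter model, as in LTR, the strength of persuasion affects the vote but not the diffusion.

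Contagions with several levels of activity were studied by Melnik et al. [MWGP13]. For two levels, Mossel and Roch [MR10] proved that submodular local responses give a submodular global spread. Conversely, small violations of local submodularity can cause polynomial inapproximability [ST17, LCSZ17]. For instance, Schoenebeck and Tao obtain a factor $n^\tau$, for some $\tau>0$, from any fixed 2-quasi-submodular response. Cycles are also known to destroy submodularity when nodes can deactivate [CN15].

In this work we let the degree of persuasion in LTR feed back into the diffusion, and ask which scoring rules remain approximable. Nobody deactivates in this model, and the distribution of a voter's response is *linear* in the influence she receives. Nevertheless, only the approval rules survive.

### 1.1 Original Contribution

We give each active voter a *volume*, a fixed nondecreasing function of how far she has moved the target. The volume function is *flat* if each voter has at most one possible positive volume, and *graded* otherwise. It is *amplifying* if some type of voter emits, on average, more than she receives.

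- We show that the live-edge description of LTR in [CCDP19] can fail on networks with cycles, and that no random reachability model can replace it (Section 3).
- We extend the Mossel–Roch theorem to functions of two nested cascades (Theorem 1). It follows that the gain in score is submodular for all flat volumes, including LTR itself (Theorem 2). For arbitrary volumes it is submodular on acyclic networks (Theorem 3).
- We prove that every graded volume function violates submodularity (Theorem 4). If it is also amplifying, then $n^{1-\varepsilon}$-approximation is NP-hard, even with a much larger budget and with strongly connected components of constant size (Theorem 5).
- When the volume is the number of points given to the target, we deduce a complete dichotomy for integer scoring rules whose last position is worth zero (Theorem 6).

The proof of Theorem 1 uses the signed live-edge measure and the idea of partitioning it by an exploration. Both appear in Chen's proof of the AD-$k$ conjecture [Che26]. Our addition is a decomposition that handles three interacting seed sets using only second-order positivity.

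The amplification in Theorem 5 follows von Neumann's multiplexing [vN56] and the probabilistic gates of [ST17, LCSZ17]. Here the nonlinearity that drives it has to be produced from linear voters.

## 2 Background

### 2.1 Voting Systems

There are $m\ge2$ candidates, and $c_\star$ is the target. A *scoring rule* is a nonincreasing function $f:\{1,\dots,m\}\to\mathbb N$ with $f(1)>f(m)$. A candidate receives $f(r)$ points from each voter who ranks him in position $r$. The rule $t$*-approval* gives one point to the first $t$ positions and zero to the others; plurality and veto are special cases. *Borda count* is $f(r)=m-r$.

### 2.2 Influence Maximization

A *submodular threshold model* on a set $V$ assigns to each node $u$ a monotone submodular function $p_u:2^V\to[0,1]$ with $p_u(\emptyset)=0$. Each node also has an independent uniform threshold $t_u\in(0,1]$. Starting from a seed set $S$, a node $u$ joins the current set $U$ when $t_u\le p_u(U)$. We write $A(S)$ for the final set. The Linear Threshold Model [KKT15] is the case $p_v(U)=\sum_{u\in U}b_{uv}$.

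The algorithm GREEDY adds, $B$ times, a node of largest marginal value. Suppose the objective is monotone, submodular, zero on $\emptyset$, and evaluated within an additive error $\eta$. Then the standard analysis [NWF78] gives value at least $(1-1/e)\mathrm{OPT}-2B\eta$.

For hardness we use the following result of Dinur and Safra [DS04]. *For every fixed $\delta\in(0,1)$, given a monotone Boolean formula of size $s$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{\log^{1-\delta}s}$.*

## 3 Campaign Volumes and Election Control

The $n$ voters form a directed graph without self-loops. Its weights $b_{uv}\ge0$ satisfy $\sum_u b_{uv}\le1$ for every $v$, and the thresholds $t_v\in(0,1]$ are independent and uniform. The *type* $r_v$ of voter $v$ is the initial position of $c_\star$ in her list.

We fix $m$, $f$, rational *shift rates* $\alpha(r)\in(0,1]$, and a rational *volume function* $z(r,k)\ge0$ that is nondecreasing in $k\in\{0,\dots,r-1\}$. Constants in asymptotic notation may depend on these parameters. Define
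$$
k_r(y)=\min\{r-1,\lfloor\alpha(r)y\rfloor\},
\qquad
\Lambda_r(y)=\begin{cases}0&\text{if }y<1,\\ z(r,k_r(y))&\text{if }y\ge1,\end{cases}
$$
and let $D_r=z(r,r-1)$ be the largest value of $\Lambda_r$.

**Definition 1** (LTR with volumes). Every seed $v\in S$ has volume $x_v=D_{r_v}$. The other voters start at volume zero and repeatedly update
$$
x_v\leftarrow\Lambda_{r_v}(W_v/t_v),
\qquad\text{where}\qquad
W_v=\min\Big\{1,\sum_u b_{uv}x_u\Big\}.
$$
When nothing changes any more, every voter $v$ moves $c_\star$ up by $k_{r_v}(W_v/t_v)$ positions.

Volumes only increase and take finitely many values, so the process stops at the least fixed point of the update. The choice $z\equiv1$ is exactly LTR. Voters *campaign as they vote* when $z(r,k)=f(r-k)$.

Put $g_{v,k}=f(r_v-k)-f(r_v-k+1)\ge0$. The expected gain in score of the target is
$$
\Gamma(S)=\sum_v\sum_{k=1}^{r_v-1}g_{v,k}\,
\mathbf P\Big(t_v\le\frac{\alpha(r_v)}{k}W_v\Big).
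\tag{1}
$$
Given a budget $B\ge1$, we want to maximize $\Gamma(S)$ subject to $|S|\le B$, and we call the optimum $\mathrm{OPT}$. The margin of victory is treated in Section 6.

Suppose a non-seed voter of type $r$ receives a *fixed* influence $p\in[0,1]$. Since $\mathbf P(p/t\ge y)=p/y$ for $y\ge1$, her volume has law
$$
(1-p)\,\delta_0+p\,\xi_r,
\tag{2}
$$
where $\delta_0$ is the point mass at zero and $\xi_r$ is the law of $\Lambda_r(1/t)$. Her mean volume is $\mu_rp$, where $\mu_r$ is the mean of $\xi_r$. Similarly, a voter of type $m$ with fixed influence $p$ contributes $gp$ to the gain, for a constant $g>0$.

**Definition 2.** Type $r$ is *graded* if $\Lambda_r$ takes at least two positive values, and *amplifying* if $\mu_r>1$. The function $z$ is graded, or amplifying, if some type is. It is *flat* if it is not graded.

**The echo.** In general $W_v$ is not fixed, and it can depend on $t_v$. Consider plain LTR and a voter $v$ of type $r\ge3$, and put $\theta=\alpha(r)/(r-1)$. Take a seed $s$, a further voter $w$, and weights
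$$
b_{sv}=\theta,\qquad b_{vw}=1,\qquad b_{wv}=1-\theta.
$$
If $t_v\le\theta$, then $v$ activates $w$, receives influence 1, and ranks $c_\star$ first. So this happens with probability $\theta$.

The live-edge processes of [CCDP19] give probability $\theta^2$. Thus Theorems 2 and 3 there fail on this network. Their proofs treat $t_v$ as uniform after conditioning on the final active neighbors of $v$.

A different live-edge process cannot repair this. Replace $s$ by three potential seeds, each with a small weight $b$ toward $v$, and set $b_{wv}=2b(1-\theta)/\theta$. With $j$ of them seeded, $v$ ranks $c_\star$ first with probability $\min\{jb,\theta(jb+b_{wv})\}$. For $j=1,2,3$ this equals $b$, $2b$, and $(2+\theta)b$. Suppose these were the probabilities that $S$ meets some random set. By inclusion–exclusion, that set would contain all three nodes with probability $(\theta-1)b<0$.

## 4 Maximizing the Score: Flat Volumes

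To account for the echo at $v$, we compare the cascade in which $v$ is silent with the one in which she speaks. This requires a theorem about two cascades that use the same thresholds.

### 4.1 Two Nested Cascades

Fix a submodular threshold model. By Möbius inversion, for every node $u$ there is a signed measure $\nu_u$ on sets $T_u\subseteq V$ such that
$$
\nu_u(T_u\cap U=\emptyset)=1-p_u(U)\qquad\text{for all }U\subseteq V.
$$
It has total mass 1. Let $\nu=\prod_u\nu_u$. A choice of all the sets $T_u$ defines a *live-edge graph*, with an edge from each member of $T_u$ to $u$. Let $R(S)$ be the set reachable from $S$ in this graph.

**Lemma 1.** *For all $S,Q\subseteq V$, the law of $(A(S),A(S\cup Q))$ equals the signed law of $(R(S),R(S\cup Q))$ under $\nu$.*

*Proof.* Say that a set $U$ *triggers* $u$ if $t_u\le p_u(U)$ in the first model, and if $T_u\cap U\ne\emptyset$ in the second. Start from $S$ and add all triggered nodes for $n$ rounds. Then add $Q$ and run $n$ more rounds. The two phases end in the required pair of sets.

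A given history imposes one condition on each node. Either the node is not triggered by some set $U$, possibly empty, or it is triggered by some $H\supseteq U$ but not by $U$. In both models these conditions have masses $1-p_u(U)$ and $p_u(H)-p_u(U)$. Both measures are products, so every history has the same mass in the two models. ∎

A *search from $S$ deleting $K$* starts with $U_0=S\setminus K$ and computes
$$
U_{i+1}=U_i\cup\{u\notin K:T_u\cap U_i\ne\emptyset\}.
$$
Its *transcript* is the sequence $(U_i)$, and it *finds* the nodes of the last set. If no live edge leaves $K$, it finds exactly $R(S)\setminus K$.

**Lemma 2.** *Consider a finite sequence of searches, each specified by the transcripts of the earlier ones. Suppose that in every live-edge graph each node is found by at most two of them. Then every nonnegative function of the transcripts has a nonnegative integral under $\nu$.*

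*Proof.* Fix transcripts that can occur. A search that adds $u$ at step $i+1$ requires that $T_u$ meet $U_i$ and avoid $U_{i-1}$, where $U_{-1}=\emptyset$. For any other node, the search imposes an avoidance condition or no condition. Together these conditions characterize the transcripts.

Hence the corresponding event is a product over the nodes. In each factor, $T_u$ must avoid a set $U$ and meet each of at most two sets $H_1,H_2$. With zero, one, or two sets to meet, the mass of the factor is respectively
$$
1-p_u(U),\qquad p_u(U\cup H_1)-p_u(U),
$$
$$
p_u(U\cup H_1)+p_u(U\cup H_2)-p_u(U)-p_u(U\cup H_1\cup H_2).
$$
All three are nonnegative, because $p_u$ is monotone, submodular, and at most 1. ∎

**Theorem 1.** *Let $\Psi(U,U')$, defined for $U\subseteq U'\subseteq V$, be nondecreasing in both arguments. Suppose that $U\mapsto\Psi(U,U\cup H)$ is submodular for every $H\subseteq V$. Then, in every submodular threshold model and for every $Q\subseteq V$, the function*
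$$
S\longmapsto\mathbf E\,\Psi\big(A(S),A(S\cup Q)\big)
$$
*is monotone and submodular.*

The Mossel–Roch theorem is the case $Q=\emptyset$.

*Proof.* Monotonicity holds for every choice of thresholds. For submodularity, fix $S_1,S_2\subseteq V$. In a live-edge graph put
$$
R_0=R(S_1\cap S_2),\quad R_1=R(S_1),\quad R_2=R(S_2),\quad I=R_1\cap R_2,\quad H=R(Q),
$$
and let $\psi(U)=\Psi(U,U\cup H)$. Note that $R_0\subseteq I$, and that no live edge leaves any of these five sets. By Lemma 1, we must show that
$$
\psi(R_1)+\psi(R_2)-\psi(R_1\cup R_2)-\psi(R_0)
$$
has a nonnegative integral under $\nu$. We write this expression as $\Delta_1+\Delta_2$, where
$$
\begin{aligned}
\Delta_1&=\psi(R_1)+\psi(R_2)-\psi(R_1\cup R_2)-\Psi(R_0,I\cup H),\\
\Delta_2&=\Psi(R_0,I\cup H)-\Psi(R_0,R_0\cup H).
\end{aligned}
$$
Submodularity of $\psi$ gives $\Delta_1\ge\psi(I)-\Psi(R_0,I\cup H)\ge0$, and monotonicity gives $\Delta_2\ge0$. We integrate the two terms using different sequences of searches.

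The term $\Delta_1$ depends only on $R_0$, $R_1$, $R_2$, and $H\setminus I$. These sets are determined by:

1. a search from $S_1\cap S_2$, deleting nothing;
2. two searches, from $S_1$ and from $S_2$, each deleting $R_0$;
3. a search from $Q$, deleting $I$.

A node of $R_0$ is found only once. A node found by both searches in step 2 lies in $I$, so it is deleted in step 3. Hence no node is found three times.

The term $\Delta_2$ depends only on $R_0$, $H\setminus R_0$, and $I\setminus(R_0\cup H)$. These sets are determined by:

1. a search from $S_1\cap S_2$, deleting nothing;
2. a search from $Q$, deleting $R_0$;
3. two searches, from $S_1$ and from $S_2$, each deleting $R_0\cup H$.

Again no node is found three times. By Lemma 2, both integrals are nonnegative. ∎

### 4.2 Submodularity of the Score

**Lemma 3.** *In every submodular threshold model, for every node $v$ and every $c\ge0$, the function $S\mapsto\mathbf P\big(t_v\le c\,p_v(A(S))\big)$ is monotone and submodular.*

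*Proof.* Let $A^-$ be the final set in the model where $p_v$ is replaced by zero. Put
$$
X=p_v(A^-(S)),\qquad Y=p_v(A^-(S\cup\{v\})).
$$
Then $X\le Y$, and the pair $(X,Y)$ is independent of $t_v$. We have $p_v(A(S))=Y$ if $t_v\le X$, and $p_v(A(S))=X$ otherwise. This also holds for $v\in S$, where $X=Y$. Therefore
$$
\mathbf P\big(t_v\le c\,p_v(A(S))\big)=
\begin{cases}
\mathbf E\min\{X,cY\}&\text{if }c\le1,\\
\mathbf E\min\{1,cX\}&\text{if }c>1.
\end{cases}
\tag{3}
$$

We apply Theorem 1 to $A^-$ with $Q=\{v\}$. For $c>1$, take $\Psi(U,U')=\min\{1,c\,p_v(U)\}$, a truncation of a monotone submodular function.

For $c\le1$, take $\Psi(U,U')=\min\{p_v(U),c\,p_v(U')\}$. Fix $H$, and let $\phi_1(U)=p_v(U)$ and $\phi_2(U)=c\,p_v(U\cup H)$. Both are submodular. Their difference $\phi_1-\phi_2$ is nondecreasing, because each marginal value of $\phi_2$ is at most the corresponding one of $\phi_1$.

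The minimum of two such functions is submodular [Lov83]. Indeed, if the same function attains the minimum at $U_1$ and at $U_2$, we use its submodularity. Otherwise, up to symmetry, we use
$$
\begin{aligned}
\phi_1(U_1)+\phi_2(U_2)
&\ge(\phi_1-\phi_2)(U_1\cap U_2)+\phi_2(U_1)+\phi_2(U_2)\\
&\ge\phi_1(U_1\cap U_2)+\phi_2(U_1\cup U_2).
\end{aligned}
$$
Thus Theorem 1 applies in both cases. ∎

**Theorem 2.** *If $z$ is flat, then $\Gamma$ is monotone and submodular on every network. For every $\varepsilon>0$, GREEDY with sampling finds a $(1-1/e-\varepsilon)$-approximation in polynomial time, with high probability.*

*Proof.* Flatness means that $\Lambda_r(y)=D_r\mathbf 1[y\ge1/\rho_r]$ for some $\rho_r\in(0,1]$. The seeds and the voters with $t_v\le\rho_{r_v}W_v$ therefore evolve as a submodular threshold model with
$$
p_v(U)=\rho_{r_v}\min\Big\{1,\sum_{u\in U}b_{uv}D_{r_u}\Big\}.
$$
Each probability in (1) has the form of Lemma 3, with $c=\alpha(r_v)/(k\rho_{r_v})$. This proves the first claim.

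To estimate $\Gamma(S)$, replace each probability in (1) by a sample of the corresponding random variable in (3). That variable is at most
$$
cY\le\frac{\alpha(r_v)}k\sum_u\min\{1,b_{uv}D_{r_u}\}.
$$
Seeding $u$ alone guarantees $W_v\ge\min\{1,b_{uv}D_{r_u}\}$ for every $v$. By (1), the unbiased estimator therefore lies between $0$ and $\sum_u\Gamma(\{u\})\le n\,\mathrm{OPT}$.

By Hoeffding's inequality, $O(n^2B^2\varepsilon^{-2}\log n)$ samples per evaluation give error at most $\varepsilon\,\mathrm{OPT}/(2B)$ in all evaluations, with high probability. ∎

In particular, the submodularity of the LTR score claimed in [CCDP19] is true. On networks with cycles, however, the score has to be evaluated with the echo included, for example through (3).

## 5 Maximizing the Score: Graded Volumes

### 5.1 Without the Echo

Consider the following *dice variant*, modeled on the Live-edge Dice Roll of [CCDP19]. Each voter has two independent uniform numbers $t'_v,s_v\in(0,1]$. The ratio $W_v/t_v$ is replaced by $1/s_v$ if $t'_v\le W_v$, and by zero otherwise. Thus influence received after activation has no further effect.

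**Theorem 3.** *For every $z$, the gain in the dice variant is monotone and submodular on every network. On acyclic networks it equals $\Gamma$, and the guarantee of Theorem 2 holds.*

*Proof.* Condition on all the $s_u$, and put $e_u=\Lambda_{r_u}(1/s_u)$. Add a copy $\bar u$ of each voter $u$, with $p_{\bar u}\equiv0$, and seed it exactly when $u$ is seeded. The process is then a submodular threshold model with thresholds $t'_v$ and
$$
p_v(U)=\min\Big\{1,\sum_{u\in U}b_{uv}e_u+\sum_{\bar u\in U}b_{uv}(D_{r_u}-e_u)\Big\}.
$$
The conditional gain is a nonnegative combination of the probabilities in Lemma 3 with $c=1$. Averaging over the $s_u$ proves the first claim.

On an acyclic network, expose the voters in topological order. Then $W_v$ is determined before the randomness of $v$ is exposed. In both processes, her ratio is at least $y\ge1$ with probability $W_v/y$. So the volumes and shifts have the same joint law. Finally, the probabilities in (1) have the unbiased estimators $\alpha(r_v)W_v/k$, which obey the bound used in Theorem 2. ∎

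### 5.2 The Echo Gadget

Fix a graded type $r$ and write
$$
\Lambda_r(y)=\sum_{k=0}^Kd_k\mathbf 1[y\ge1/\theta_k],
\qquad K\ge1,\quad d_k>0,\quad 1\ge\theta_0>\dots>\theta_K>0.
$$
Its levels are $\ell_0=0$ and $\ell_{k+1}=\ell_k+d_k$, the largest being $D=D_r$. Choose an integer $M>\theta_0/\theta_1$, and put $\beta=1/((M+1)\max\{1,D\})$.

The *gadget* consists of voters of type $r$: two *entrances* $a,a'$, an *exit* $u$, a voter $v$, and *relays* $w_1,\dots,w_M$. The edge $a\to u$ has a weight $h\le\beta$, chosen below. The edges
$$
a'\to v,\qquad u\to v,\qquad v\to w_i,\qquad w_i\to u\qquad(1\le i\le M)
$$
have weight $\beta$. The weight constraints hold, and the cap on influence never binds at $u$, $v$, or a relay.

Let $\Phi(x,y)$ be the expected final volume of $u$ when $a$ and $a'$ have fixed volumes $x$ and $y$, and no other voter of the gadget is a seed. Clearly $\Phi(0,0)=0$.

**Lemma 4.** *For a sufficiently small rational $h>0$,*
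$$
\Phi(x,y)>\Phi(x,0)+\Phi(0,y)\qquad\text{for all }x,y\in(0,D].
$$

*Proof.* Let $Z_j$ be the total volume of the relays when $u$ is held at volume $\ell_j$. Then $Z_0\le\dots\le Z_K$, and these variables depend on neither $x$ nor $t_u$.

Voter $u$ reaches level $\ell_{k+1}$ if and only if
$$
t_u\le\theta_j(hx+\beta Z_j)\qquad\text{for every }j\le k.
$$
Indeed, if these inequalities hold, she climbs through the levels in turn. If the one for $j$ fails, the update does not increase the state obtained by holding $u$ at $\ell_j$, so the process never exceeds that state. Consequently,
$$
\Phi(x,y)=\sum_{k=0}^Kd_k\,\mathbf E\min_{j\le k}\theta_j(hx+\beta Z_j).
$$

The numbers $\theta_jZ_j$ belong to a finite set independent of $x$, $y$, and $h$. Choose $h$ so that $hD/\beta$ is smaller than every positive difference in this set. For all $x\in[0,D]$, the $k$-th minimum is then attained at $j(k)$, the largest $j\le k$ that minimizes $\theta_jZ_j$. Hence
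$$
\Phi(x,y)-\Phi(0,y)=hx\,\mathbf E_y[\sigma],
\qquad\text{where}\quad
\sigma=\sum_kd_k\theta_{j(k)}\ge\sum_kd_k\theta_k=\mu_r.
$$
It remains to show that $\mathbf E_y[\sigma]>\mathbf E_0[\sigma]$ for $y>0$.

*The contribution of the event $Z_0=0$ to $\mathbf E_y[\sigma-\mu_r]$ does not depend on $y$.* When $u$ is held at $\ell_i$, voter $v$ receives the fixed influence $\beta(y+\ell_i)$. By (2),
$$
\mathbf P(Z_i>0)=\kappa\beta(y+\ell_i),
\qquad\text{where}\quad
\kappa=\int\big(1-(1-\theta_0\beta\zeta)^M\big)\,d\xi_r(\zeta).
$$
For $0\le i<K$, the event $\{Z_i=0<Z_{i+1}\}$ thus has probability $\kappa\beta d_i$, whatever $y$ is. On this event $j(k)=\min\{i,k\}$, so $\sigma$ is a constant depending only on $i$. On the event $\{Z_K=0\}$ we have $\sigma=\mu_r$. These events partition $\{Z_0=0\}$, which proves the claim.

*The event $Z_0>0$ contributes zero for $y=0$, and a positive amount for $y>0$.* For $y=0$ the event is empty. For $y>0$, the following conditions hold together with positive probability:
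$$
\theta_1\beta y<t_v\le\min\{\theta_0\beta y,\ \theta_1\beta(y+\ell_1)\},
$$
$$
\theta_1\beta\ell_1<t_{w_1}\le\theta_0\beta\ell_1,
\qquad
\theta_0\beta\ell_1<t_{w_i}\le\theta_0\beta\ell_2\quad(i\ge2).
$$
Under them, $v$ has volume $\ell_1$ when $u$ is silent, and at least $\ell_2$ when $u$ has volume $\ell_1$. So $Z_0=\ell_1$ and $Z_1\ge M\ell_1$. By the choice of $M$, we get $\theta_1Z_1>\theta_0Z_0$. Thus $j(1)=0$, and
$$
\sigma-\mu_r\ge d_1(\theta_0-\theta_1)>0.
$$
Since $\sigma\ge\mu_r$ always, the lemma follows. ∎

**Theorem 4.** *The gain $\Gamma$ is submodular on every network if and only if $z$ is flat.*

*Proof.* One direction is Theorem 2. If $z$ is graded, take one gadget and add $N$ voters of type $m$, each with a single incoming edge of weight $\beta$ from $u$. For $S\subseteq\{a,a'\}$,
$$
\Gamma(S)=Ng\beta\,\Phi\big(D\mathbf 1[a\in S],\,D\mathbf 1[a'\in S]\big)+O(1).
$$
For large $N$, Lemma 4 gives $\Gamma(\{a,a'\})>\Gamma(\{a\})+\Gamma(\{a'\})$, while $\Gamma(\emptyset)=0$. ∎

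Now suppose that both entrances of a seedless gadget receive the same fixed influence $p$. Their volumes are independent with law (2). The mean volume of the exit is therefore
$$
a_1p+a_2p^2,
\tag{4}
$$
where, for independent $x,y\sim\xi_r$,
$$
a_1=\mathbf E[\Phi(x,0)+\Phi(0,y)]\ge0,
\qquad
a_2=\mathbf E[\Phi(x,y)-\Phi(x,0)-\Phi(0,y)]>0.
$$
Both constants are rational. In this way a group of linear voters has a strictly convex response.

### 5.3 Hardness of Approximation

**Theorem 5.** *Let $z$ be graded and amplifying, and let $\varepsilon,\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a set $S$ with*
$$
|S|\le2^{\log^{1-\delta}n}B
\qquad\text{and}\qquad
\Gamma(S)\ge n^{-1+\varepsilon}\,\mathrm{OPT}.
$$
*This holds even if all simple directed cycles have length 3 and all strongly connected components have constant size.*

*Proof.* We simulate a monotone formula of size $s$ with gates of fan-in two, and assume that $s$ is large. Put $N=s^3$. Throughout we consider arbitrary seed sets with $|S|\le s^2$.

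**Layers.** Fix an amplifying type, with mean $\mu>1$ and largest volume $D_+>1$. A *repeater* is a single voter of this type, who serves as both entrance and exit. A *layer* of width $N'$ consists of $N'$ disjoint units, either all gadgets or all repeaters. It has a coefficient $c\in(0,1]$, and its *output* $q$ is $c$ times the average volume of its exits.

A layer *reads* an earlier layer of width $N'$ and coefficient $c$ if each of its entrances has an edge of weight $c/N'$ from every exit of the earlier layer. To read two layers, we halve these weights. The weight constraints hold. All entrances receive the same influence, the *input* $p$, which is $\min\{1,q\}$ or $\min\{1,(q+q')/2\}$ respectively.

By (2) and (4), define the *ideal output* of a layer to be $c\mu p$ for repeaters and $c(a_1p+a_2p^2)$ for gadgets. No edge will point to an earlier layer. Hence, given the earlier layers, the units of a layer are independent, and at most $s^2$ of them contain a seed. For a layer of width $N'\ge N$ we obtain
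$$
\big|\mathbf E[q\mid\text{earlier layers}]-\text{ideal output}\big|=O(s^2/N').
\tag{5}
$$
For any constant $\tau>0$, Hoeffding's inequality then shows that $q$ is within $\tau$ of its ideal value with probability $1-e^{-\Omega(N)}$.

**Filters.** A *stage* is a gadget layer with coefficient $c$, followed in series by $L$ repeater layers with coefficient 1. Since $\mu>1$, we can choose constants $L$ and $c\le1$ with $c\mu^L=1/(a_1+\frac34a_2)$. Ideally, a stage with input $p$ passes to the next layer the input
$$
\varphi(p)=\min\Big\{1,\ p\,\frac{a_1+a_2p}{a_1+\frac34a_2}\Big\}.
$$
For $p\le2/3$ we have $\varphi(p)\le\eta p$, where
$$
\eta=\frac{a_1+\frac23a_2}{a_1+\frac34a_2}<1.
$$
For $p\ge0.9$ we have $\varphi(p)\ge\min\{1,\eta'p\}$ for a constant $\eta'>1$. Choose $L'$ with $\eta^{L'}\le1/12$ and $0.9(\eta')^{L'}\ge1$.

A *filter* consists of $L'$ stages followed by one repeater layer with coefficient $1/\mu$, all of the same width. Its ideal output is 1 for inputs at least $0.9$, and at most $0.05$ for inputs at most $0.6$.

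Call an output *high* if it lies in $[0.9,1.1]$ and *low* if it is at most $0.1$. A filter is a fixed finite composition of Lipschitz maps. So there is a constant $\tau>0$ such that the following hold whenever all its layers err by at most $\tau$:

- An input of at least $0.9$ gives a high output.
- An input of at most $0.6$ gives a low output, and every gadget layer of the filter then has input at most $2/3$.

**The formula.** A variable is represented by one repeater without incoming edges, with coefficient $1/D_+$. Its output is 1 if it is seeded and 0 otherwise. All gates use layers of width $N$.

An AND gate is a filter reading the outputs of its two arguments. Its input is at least $0.9$ if both are high, and at most $0.6$ if one is low and the other is low or high.

An OR gate first passes the average of its two arguments through a constant number of repeater layers with ideal effect $p\mapsto\min\{1,3p\}$. To obtain this effect, choose the first coefficient suitably and let the others be 1. The gate then applies a filter. The average is at least $0.45$ if some argument is high, and at most $0.1$ if both are low. After decreasing $\tau$ if necessary, the filter receives at least $0.9$ or at most $0.6$, respectively.

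**The audience.** After the output gate, place $J$ filters in series, the $j$-th of width $N_j=2^jN$. Here $J=\lceil C\log_2s\rceil$ and $C=\lceil5/\varepsilon\rceil$. Finally, add an *audience* of $N_J$ voters of type $m$ who read the last filter. Then
$$
n=\Theta(N_J)=\Theta(s^{C+3}).
$$
The only cycles are the triangles inside gadgets, and every strongly connected component has at most $M+2$ voters.

Let $\mathcal E$ be the event that all layers of the gates and filters err by at most $\tau$. A union bound gives $\mathbf P(\mathcal E)\ge1-1/n$. On $\mathcal E$, every gate computes the correct truth value for the assignment given by the seeded variables.

**Satisfying seed sets.** If this assignment satisfies the formula, then on $\mathcal E$ the audience receives influence at least $0.9$. Hence
$$
\Gamma(S)=\Omega(n).
\tag{6}
$$

**Other seed sets.** Suppose that the assignment does not satisfy the formula. Let $q_j$ be the output of the $j$-th final filter, and let $q_0$ be that of the output gate.

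On $\mathcal E$, all gadget layers in the final filters have input at most $2/3$. Since $\mathbf P(\mathcal E^c)\le1/N_j$, estimate (5) shows that a gadget layer of the $j$-th filter satisfies
$$
\mathbf E q\le c\big(a_1+\tfrac23a_2\big)\mathbf E p+O(s^2/N_j).
$$
A repeater layer satisfies $\mathbf E q\le c\mu\,\mathbf E p+O(s^2/N_j)$. Composing these bounds through the filter gives
$$
N_j\mathbf E q_j
\le\eta^{L'}N_j\mathbf E q_{j-1}+O(s^2)
\le\tfrac16N_{j-1}\mathbf E q_{j-1}+O(s^2),
$$
where $N_0=N$. By induction, $\mathbf E q_j=O(N/N_j)$. The same layerwise bounds show that every layer of the $j$-th filter has expected input $O(N/N_j)$. The audience has expected input $O(N/N_J)$.

In a seedless unit, nobody changes her list unless some entrance has threshold at most the input $p$. This has conditional probability at most $2p$. So each of the $O(J)$ final layers contributes $O(N)$ to the gain, and so does the audience. The formula itself contains $O(sN)$ voters. Therefore
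$$
\Gamma(S)=O((s+J)N)=O(s^4).
\tag{7}
$$

**Conclusion.** Suppose that the algorithm in the statement exists, and run it for $B=1,\dots,s$. For large $s$,
$$
2^{\log^{1-\delta}n}\le2^{\log^{1-\delta/2}s}\le s,
$$
so all returned sets have size at most $s^2$.

Let $B$ be the least weight of a satisfying assignment. Then $\mathrm{OPT}=\Omega(n)$ by (6), so the returned set has gain $\Omega(n^\varepsilon)=\Omega(s^5)$. By (7), its seeded variables satisfy the formula. The smallest satisfying assignment found over all runs is thus a $2^{\log^{1-\delta/2}s}$-approximation. By [DS04], this implies $\mathrm P=\mathrm{NP}$. ∎

## 6 Approximating Margin of Victory

As in [WV18, CCDP19], let $\mathrm{MoV}(S)$ be the expected increase in the score of $c_\star$ minus the score of his best opponent.

In every outcome, the opponents only lose points, and together they lose what $c_\star$ gains. The highest score among them therefore drops by at most this gain. Hence
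$$
\Gamma(S)\le\mathrm{MoV}(S)\le2\Gamma(S).
\tag{8}
$$
Theorems 2 and 3 thus give a $\big(\frac12(1-1/e)-\varepsilon\big)$-approximation for MoV; we do not try to optimize this constant. The proof of Theorem 5 applies to MoV as well, since (6) and (7) are unchanged.

We can now answer the question of the introduction.

**Theorem 6.** *Fix positive rational shift rates and an integer scoring rule with $f(m)=0$. Suppose that voters campaign as they vote, that is, $z(r,k)=f(r-k)$.*

1. *If $f$ is a multiple of $t$-approval for some $t$, then $\Gamma$ is submodular. Randomized polynomial time suffices to approximate $\Gamma$ within $1-1/e-\varepsilon$, and MoV within $\frac12(1-1/e)-\varepsilon$.*
2. *For every other $f$, both objectives are NP-hard to approximate within $n^{1-\varepsilon}$, even with $2^{\log^{1-\delta}n}$ times the budget.*

*Proof.* In the first case $f$ has only one positive value, so $z$ is flat. Apply Theorem 2 and (8).

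In the second case $f$ has at least two positive integer values. A voter of type $m$ can attain every shift from $1$ to $m-1$, so $\Lambda_m$ takes all these values and type $m$ is graded. Also $\mu_1=f(1)\ge2$, so type 1 is amplifying. Apply Theorem 5 and (8). ∎

For Borda count with three candidates and $\alpha\equiv1$, we can take $M=3$. Strongly connected components of five voters are then enough.

## 7 Destructive Election Control

In destructive control, voters move $c_\star$ down. We use the reversal of [CCDP19]: read every list from the bottom, index types accordingly, and put $f'(r)=f(1)-f(m+1-r)$. The loss of the target is then the gain $\Gamma$ of the reversed instance.

The opponents now only gain points, so (8) holds for the decrease in margin. Theorems 2–5 therefore carry over. So does Theorem 6, when an active voter's volume is the number of points she withholds from the target relative to $f(1)$. Indeed, for $f(m)=0$, the rule $f'$ is a multiple of an approval rule exactly when $f$ is.

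## 8 Discussion of Results

Hardness needs both grading and the echo. Flat volumes are tractable on all networks, and graded volumes are tractable on acyclic ones. The dice variant is submodular on all networks, although it has the same volumes, the same cap, and the same response to a fixed influence as the hard model.

LTR itself lies on the boundary. For $m\ge3$ and any fixed rational $\lambda>0$, the function $z(r,k)=1+\lambda k$ is graded and amplifying. An arbitrarily small increase in the volume of more convinced voters thus changes a constant approximation ratio into $n^{1-\varepsilon}$ inapproximability.

The amplifying assumption concerns the scale of volumes relative to edge weights. If the constraint $\sum_ub_{uv}\le1$ is dropped and the cap is kept, any graded $z$ can be rescaled into an amplifying one. Theorems 2 and 3 do not use this constraint, so flatness is then the exact dividing line for all volume functions.

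With the constraint in place, one case remains open: volumes that are graded but not amplifying, such as Borda scores divided by $m-1$. Theorem 4 shows that submodularity fails there, but we do not determine the approximability.

## 9 Conclusion and Future Work

When voters campaign with the integer scores they assign, the scoring rule decides the complexity of election control. Approval rules admit constant-factor approximations, and all other rules are inapproximable within $n^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. The positive side, including the original LTR model, rests on a submodularity theorem for two nested cascades.

The main remaining question is whether graded volumes bounded by 1 admit a constant-factor approximation. It would also be interesting to decide whether the hardness persists on undirected networks with uniform weights.
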